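\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate,natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}
\newcommand{\nn}[1]{\|#1\|_n}
\newcommand{\htheta}{\hat\theta_n}
\newcommand{\hdelta}{\hat\delta_n}

\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{col}{Corollary}
\newtheorem{lem}{Lemma}

\title{\bf A Short Proof of the Convergence Rates for Frequentist Computer Model Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the two convergence theorems of Wong, Storlie
and Lee for their two-step calibration procedure. The setting is theirs: a known
simulator, a fixed design, independent sub-Gaussian errors, and a discrepancy
class whose entropy has polynomial exponent less than two. Both theorems are
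derived from one bound on the noise. The bound follows from a union bound and an
inequality of the form $S\le S/2+CW$, which take the place of chaining and
peeling. No preliminary consistency result is needed, and a single calculation
covers the whole original range of penalty exponents and both cases of the second
theorem. Two conditions that are implicit in the original formulation are made
explicit: the target parameter is a well-separated minimizer, and the parameter
Hessian of the simulator is jointly continuous. Examples show that both theorems
fail if either condition is omitted.
\end{abstract}

\section{Introduction}

A computer model of a physical system usually contains parameters that have to be
fitted to experiments, and even the best fit leaves a systematic error. In the
formulation of \citet{KO01}, the response observed at an input $x_i$ is
\begin{equation}\label{eq:model}
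 y_i=\zeta(x_i)+\eps_i=\eta(x_i,\theta_0)+\delta_0(x_i)+\eps_i,
 \qquad i=1,\dots,n.
\end{equation}
Here $\zeta$ is the physical reality, $\eta$ the simulator, $\theta_0$ the
calibration parameter, $\delta_0$ the discrepancy and $\eps_i$ a measurement
error. \citet{WSL17} estimate $\theta_0$ by least squares and then $\delta_0$ by
penalized regression on the residuals. For a known simulator and a fixed design,
under the assumptions recalled in Section~\ref{sec:theory}, their main theorems
give the rate $n^{-1/2}$ for the first step. For the second step they give the
rate $n^{-1/(2+\alpha)}$ when the penalty is suitably tuned, where $\alpha<2$ is
an entropy exponent. Our purpose is to prove these theorems more simply.

The usual route to such results has several stages. For a nonlinear least squares
estimate, one proves consistency and then expands locally \citep{Jen69}. For a
penalized estimate, one bounds the noise on a ball by chaining, combines balls of
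different radii by peeling, and solves the resulting inequality case by case.
This is how Lemma~8.4 and Theorem~10.2 of \citet{vdG00} are proved, and
\citet{WSL17} obtain their second theorem by extending the latter result.

Other arguments are available in related settings. \citet{MvdG15} treat
one-step penalized least squares by concavity and Dudley's entropy bound. They
assume Gaussian errors, and their method excludes penalty exponents below two.
\citet{TW15} study least squares calibration under a random design. So do
\citet{ZX26}, whose second step is kernel ridge regression. These results do not
cover the fixed design theorem with a general, possibly nonconvex, penalty.

The proof given here has three steps.
\begin{enumerate}
\item We bound the modulus of continuity $S$ of the noise by moving the two
endpoints of an increment to a net, once. The two rounding errors together cost
at most $S/2$, which is absorbed on the left side. No series of increments is
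summed, and no peeling is required.
\item We apply this bound, with entropy exponent one, to the Taylor remainder of
the simulator. The bound involves the square root of the remainder, so it is
linear in $\theta-\theta_0$ on the whole parameter space. The rate for the first
step follows without a consistency argument.
\item We apply the same bound to the discrepancy class. One scalar inequality
then gives both cases of the second theorem.
\end{enumerate}
Apart from elementary calculus, the two theorems use only the tail bound for a
sum of independent sub-Gaussian variables and the volume bound for covering a
Euclidean ball.

Lastly we record where the ingredients come from. The noise bound itself is
essentially Lemma~8.4 of \citet{vdG00}; our contribution is the proof and its use
for both steps. Moving two endpoints to a net is the familiar one-step
discretization \citep[Chapter~5]{Wai19}. Absorbing the error is the device used
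to compute an operator norm on a net \citep[Section~4.4]{Ver18}, and a related
idea underlies the contraction principle of \citet{vH18}. Control of a H\"older
norm by countably many increments goes back to \citet{Cie60}; see \citet{CvW24}
for metric spaces. Separating a linear term from a remainder that is handled by
empirical process bounds is an idea of \citet{Pol85}. Treating error and penalty
as a single quantity is standard, as in \citet{MvdG15}.

Section~\ref{sec:setup} describes the estimates, and Section~\ref{sec:theory}
states the assumptions and results. Section~\ref{sec:examples} shows that two
implicit conditions cannot be omitted, and Section~\ref{sec:conclude} concludes.
Complete proofs are in the supplement that follows it.

\section{The Calibration Procedure}\label{sec:setup}

Let $\mathcal X=[0,1]^p$ and $\Theta\subset\mathbb R^d$. The design points
$x_1,\dots,x_n\in\mathcal X$ are nonrandom, with empirical distribution $F_n$,
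and $F$ is a fixed distribution on $\mathcal X$. Put
$\ip{f}{g}=n^{-1}\sum_i f(x_i)g(x_i)$ and $\nn{f}^2=\ip{f}{f}$, and use the same
notation for vectors such as $y$ and $\eps$. The $L_2(F)$ norm is $\|\cdot\|$
and the Euclidean norm is $|\cdot|$. We write $g_\theta=\eta(\cdot,\theta)$, and
$g_\theta^{(1)}$ and $g_\theta^{(2)}$ for its gradient and Hessian in $\theta$.

\subsection{The Target of Estimation}

Model~\eqref{eq:model} is made identifiable by taking $\theta_0$ to be the unique
minimizer of $\|\zeta-g_\theta\|^2$ over $\Theta$ and setting
$\delta_0=\zeta-g_{\theta_0}$.

\subsection{The Two Estimation Steps}

Let $\mathcal H$ be a class of functions containing $\delta_0$, let
$J:\mathcal H\to[0,\infty)$ be a penalty, and let $v>0$ and $\lambda_n>0$. The
estimates are
\begin{align}
 \htheta&\in\operatorname*{argmin}_{\theta\in\Theta}M_n(\theta),
 \qquad M_n(\theta)=\nn{y-g_\theta}^2,\label{eq:theta}\\
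 \hdelta&\in\operatorname*{argmin}_{\delta\in\mathcal H}
 \left\{\nn{y-g_{\htheta}-\delta}^2+\lambda_n^2J^v(\delta)\right\}.
 \label{eq:delta}
\end{align}
As in \citet{WSL17}, the minima are taken to be attained. Any measurable choice
of minimizers is allowed.

\section{Theoretical Results}\label{sec:theory}

We keep the numbering of the assumptions and results in \citet{WSL17}. Let
$H(u,T,F_n)$ be the logarithm of the least number of $\nn{\cdot}$-balls of radius
$u$ that cover a class $T$. No constant below depends on $n$.

\begin{assumption}[Errors]\label{a:err}
The $\eps_i$ are independent with mean zero and variance $\sigma^2$, and
$K^2\{\E\exp(\eps_i^2/K^2)-1\}\le\sigma_0^2$ for some $K,\sigma_0>0$ and all $i$.
\end{assumption}

\begin{assumption}[Parameters]\label{a:par}
The set $\Theta$ lies in the ball $\{|\theta|\le R_0\}$.
\end{assumption}

\begin{assumption}[Simulator]\label{a:sim}
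\textup{(a)} $\nn{g_\theta-g_{\theta'}}\le c_0|\theta-\theta'|$ on $\Theta$.
\textup{(b)} On a closed ball $N$ of positive radius about $\theta_0$, the map
$\theta\mapsto g_\theta(x)$ is twice continuously differentiable, and both
derivatives are continuous in $x$.
\textup{(c)} Both derivatives are bounded on $\mathcal X\times N$.
\end{assumption}

\begin{assumption}[Design]\label{a:des}
Put $Q=g_{\theta_0}^{(1)}g_{\theta_0}^{(1)\top}-\delta_0g_{\theta_0}^{(2)}$.
As $n\to\infty$,
\begin{enumerate}[\upshape(a)]
\item $\nn{\zeta-g_\theta}^2\to\|\zeta-g_\theta\|^2$ uniformly on $\Theta$;
\item $A_n=\int Q\,dF_n$ converges to $A=\int Q\,dF$;
\item $b_n=\int\delta_0g_{\theta_0}^{(1)}\,dF_n$ satisfies $|b_n|=O(n^{-1/2})$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Curvature]\label{a:id}
The matrix $A$ is positive definite.
\end{assumption}

\begin{assumption}[Discrepancy]\label{a:dis}
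\textup{(a)} $\sup_x|\delta_0(x)|<\infty$.
\textup{(b)} $J(\delta_0)$ is finite.
\textup{(c)} For some $K_1>0$ and $\alpha\in(0,2)$, the class
\[
 \tilde{\mathcal H}=\left\{\frac{\delta-\delta_0}{J(\delta)+J(\delta_0)}:
 \delta\in\mathcal H,\ J(\delta)+J(\delta_0)>0\right\}
\]
satisfies $H(u,\tilde{\mathcal H},F_n)\le K_1u^{-\alpha}$ for every $u>0$ and
every $n$.
\end{assumption}

\citet{WSL17} also require $\mathcal H$ to be a cone, $J$ to be a pseudo-norm and
$\tilde{\mathcal H}$ to be bounded. We do not use these requirements. On the
other hand, their text takes $\theta_0$ to be identifiable and $\eta$ to be
smooth, and these two properties need a precise meaning. We use the following.
\begin{enumerate}[(C1)]
\item The minimizer is well separated: for each $r>0$,
\[
 \inf\{\|\zeta-g_\theta\|^2:\theta\in\Theta,\ |\theta-\theta_0|\ge r\}
 >\|\zeta-g_{\theta_0}\|^2 .
\]
\item The continuity of $g_\theta^{(2)}(x)$ in Assumption~\ref{a:sim}(b) is joint
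in $(x,\theta)\in\mathcal X\times N$.
\end{enumerate}
If $\Theta$ is closed, (C1) says only that the minimizer is unique. Indeed,
Assumptions~\ref{a:sim}(a) and~\ref{a:des}(a) make $\|\zeta-g_\theta\|^2$
continuous on the compact set $\Theta$. Compactness, uniqueness and joint
continuity are all assumed explicitly by \citet{TW15}.
Section~\ref{sec:examples} shows that the two theorems are false without (C1),
and false without (C2), so no proof can simply omit either one.

\begin{thm}[Calibration parameter]\label{t:theta}
Under Assumptions \ref{a:err}--\ref{a:id} and \ref{a:dis}(a), with \textup{(C1)}
and \textup{(C2)}, both $|\htheta-\theta_0|$ and
$\nn{g_{\htheta}-g_{\theta_0}}$ are $O_p(n^{-1/2})$.
\end{thm}

\begin{thm}[Discrepancy function]\label{t:delta}
Let Assumptions \ref{a:err}--\ref{a:dis}, \textup{(C1)} and \textup{(C2)} hold.
Let $v>2\alpha/(2+\alpha)$, so that $D=2v-2\alpha+v\alpha$ is positive.
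\begin{enumerate}[\upshape(i)]
\item When $J(\delta_0)>0$, the choice $\lambda_n\asymp n^{-1/(2+\alpha)}$ gives
$\nn{\hdelta-\delta_0}=O_p(n^{-1/(2+\alpha)})$.
\item When $\delta_0$ is the one and only zero of $J$ in $\mathcal H$, every
positive sequence $\lambda_n$ gives
\[
 \nn{\hdelta-\delta_0}
 =O_p\bigl(\max\{n^{-1/2},\ \lambda_n^{-2\alpha/D}n^{-v/D}\}\bigr).
\]
\end{enumerate}
\end{thm}

The smoothing spline result of \citet{WSL17} follows from the same calculation.
Their eigenvalue condition on the design is not needed.

\begin{col}[Smoothing splines]\label{c:spline}
Under the conditions of Theorem~\ref{t:theta}, let $p=1$ and $v=2$. For an
integer $m\ge1$, let $\mathcal H\ni\delta_0$ be the Sobolev space $W^{m,2}[0,1]$,
with $J^2(\delta)=\int_0^1(\delta^{(m)})^2$. Then
\[
 \nn{\hdelta-\delta_0}
 =O_p\bigl(n^{-1/2}+\lambda_nJ(\delta_0)+n^{-1/2}\lambda_n^{-1/(2m)}\bigr).
\]
This is $O_p(n^{-m/(2m+1)})$ if $\lambda_n\asymp n^{-m/(2m+1)}$, and it is
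$O_p(n^{-1/2}\max\{1,\lambda_n^{-1/(2m)}\})$ if $J(\delta_0)=0$.
\end{col}

\section{Two Examples}\label{sec:examples}

This section concerns only the role of (C1) and (C2), and it is not used in the
proofs. In both examples $p=d=1$, the errors are standard normal and
$\delta_0=\pm1$. Let $\mathcal H$ be the constant functions, with
$J(\delta)=|\delta|$, $v=2$ and $\lambda_n=n^{-1/3}$. Then $\tilde{\mathcal H}$
consists of constants in $[-1,1]$, so Assumption~\ref{a:dis} holds with
$\alpha=1$, as do the three requirements that we dropped. Solving
\eqref{eq:delta} gives
\[
 (1+\lambda_n^2)\hdelta=\delta_0+\ip{\eps}{1}-G_n,
 \qquad G_n=\ip{g_{\htheta}-g_{\theta_0}}{1}.
\]
Hence the conclusion of Theorem~\ref{t:delta}(i) would imply
$G_n=O_p(n^{-1/3})$. So would either conclusion of Theorem~\ref{t:theta}. In each
example $G_n$ is not of this order.

\subsection{Failure without Separation}

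Take $\Theta=(-\pi,\pi)$, $\zeta=0$, $F$ uniform, $x_i=(i-1/2)/n$ with $n\ge2$,
and
\[
 g_\theta(x)=\cos\theta+3(2x-1)\sin\theta .
\]
Then $\|\zeta-g_\theta\|^2=1+2\sin^2\theta$, whose only minimizer in $\Theta$ is
$\theta_0=0$. We have $\delta_0=-1$, $A=2$ and $b_n=0$, and all the conditions
hold except (C1).

The function $M_n$ extends to a smooth $2\pi$-periodic function, and
$M_n'(\pi)=6\ip{\eps}{2x-1}$ is almost surely nonzero. So its minimum is almost
surely attained in $\Theta$. Since
$M_n(\pi-\theta)-M_n(\theta)=4\ip{\eps}{1}\cos\theta$, we have
$\cos\htheta\le0$ whenever $\ip{\eps}{1}<0$. Thus $G_n=\cos\htheta-1\le-1$ with
probability at least $1/2$.

\subsection{Failure without Joint Continuity}

Take $\Theta=[-1,1]$, $\zeta=1$, $x_i=i^{-1/8}$, and let $F$ be the point mass at
zero. Choose a smooth $\phi:\mathbb R\to[0,2]$ that equals $2$ on $[1/2,1]$ and
vanishes outside $[1/4,2]$. Set
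\[
 g_\theta(x)=\theta^2\{\phi(\theta/x)-1\}\quad(x>0),
 \qquad g_\theta(0)=-\theta^2 .
\]
The first two derivatives in $\theta$ are bounded, and they are continuous in
each variable separately. The bound $|g_\theta(x)-g_\theta(0)|\le8x^2$ gives
Assumption~\ref{a:des}(a). Also $\|\zeta-g_\theta\|^2=(1+\theta^2)^2$,
$\theta_0=0$, $\delta_0=1$, $A_n=A=2$ and $b_n=0$. Thus all the conditions hold
except (C2).

Put $t_n=n^{-1/8}$. We have $|g_{t_n}|\le t_n^2$ everywhere and
$g_{t_n}(x_i)=t_n^2$ for $i\ge n/256$. Hence
$\ip{g_{t_n}}{1}\ge\frac34n^{-1/4}$ and $\nn{g_{t_n}}^2\le n^{-1/2}$. The bound
\eqref{eq:linear} below, whose proof does not use (C2), gives
$\sup_\theta|\ip{\eps}{g_\theta}|=O_p(n^{-1/2})$. Therefore
$M_n(\htheta)\le M_n(t_n)$ implies $G_n\ge\frac34n^{-1/4}-O_p(n^{-1/2})$.

\section{Concluding Remarks}\label{sec:conclude}

Both rates have been reduced to one bound on the noise. Its proof still needs a
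net at every resolution, but each increment is compared with only one of them.
Repeating the comparison would produce a chain. This is unnecessary because, for
fixed $n$, the Cauchy--Schwarz inequality already shows that the modulus of
continuity is finite.

The argument has the same scope as the original theory. The simulator is known,
and the discrepancy error is measured at the design points. We make no claim
about emulation error or about the coverage of bootstrap intervals.

\section*{Supplement: Technical Details}

The letters $C$ and $c$ denote positive constants, which may change from line to
line and do not depend on $n$. We use two elementary facts
\citep[Lemmas~8.2 and~2.5]{vdG00}. First, under Assumption~\ref{a:err} there is a
$\tau=\tau(K,\sigma_0)$ such that, for every nonrandom $f$ and every $w>0$,
\begin{equation}\label{eq:tail}
 \PP\bigl(\sqrt n\,|\ip{\eps}{f}|>w\nn{f}\bigr)\le2e^{-w^2/\tau^2}.
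\end{equation}
Second, any subset of a ball of radius $R_0$ in $\mathbb R^d$ contains a $u$-net
with at most $(1+CR_0/u)^d$ points, by comparison of volumes.

\subsection*{S1\quad A Bound on the Noise}

\begin{lem}\label{l:noise}
Let Assumption~\ref{a:err} hold and let $0<\alpha<2$. Let $T$ be a nonrandom
class, possibly depending on $n$, with $H(u,T,F_n)\le K_1u^{-\alpha}$ for all
$u>0$. Then there are nonnegative random variables $Z_n=O_p(n^{-1/2})$ such that
\[
 |\ip{\eps}{t}|\le Z_n\bigl(\nn{t}+\nn{t}^{1-\alpha/2}\bigr)
 \qquad\text{for all }t\in T .
\]
\end{lem}

\begin{proof}
Put $T_0=T\cup\{0\}$ and interpret $0/0$ as $0$. For each integer $k\ge1$, cover
$T$ by at most $e^k$ balls of radius $(K_1/k)^{1/\alpha}$. Choose a point of $T$
in each ball that meets $T$, and add $0$. This gives a
$2(K_1/k)^{1/\alpha}$-net $T_k\subset T_0$ of $T_0$ with at most
$e^k+1\le e^{2k}$ points. Define
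\[
 W=\sup_{k\ge1}\ \max_{s,t\in T_k}
 \frac{|\ip{\eps}{s-t}|}{\sqrt k\,\nn{s-t}} .
\]
By \eqref{eq:tail},
$\PP(\sqrt n\,W>w)\le2\sum_{k\ge1}e^{4k-kw^2/\tau^2}$. The right side does not
depend on $n$ and tends to zero as $w\to\infty$. So $W=O_p(n^{-1/2})$.

The rest is deterministic. Let $\omega(r)=r+r^{1-\alpha/2}$ and
\[
 S=\sup_{s,t\in T_0}\frac{|\ip{\eps}{s-t}|}{\omega(\nn{s-t})} .
\]
By the Cauchy--Schwarz inequality, $S\le\nn{\eps}<\infty$. Define $\rho$ by
$\rho^{1-\alpha/2}=1/4$. Then $\rho\le1/4$ and $\omega(\rho r)\le\omega(r)/4$.

Given $s,t\in T_0$ with $r=\nn{s-t}>0$, take
$k=\lceil K_1\{2/(\rho r)\}^\alpha\rceil$. Then $r\sqrt k\le C\omega(r)$, and
there are $s',t'\in T_k$ within distance $\rho r$ of $s$ and $t$ respectively.
In particular $\nn{s'-t'}\le2r$. Writing $s-t=(s-s')+(t'-t)+(s'-t')$, we get
\[
 |\ip{\eps}{s-t}|\le2S\,\omega(\rho r)+2Wr\sqrt k\le(S/2+CW)\,\omega(r).
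\]
Hence $S\le S/2+CW$. As $S$ is finite, $S\le2CW$. Since $0\in T_0$, the lemma
holds with $Z_n=2CW$.
\end{proof}

\subsection*{S2\quad Proof of Theorem~\ref{t:theta}}

For $\theta\in\Theta$ write $h=\theta-\theta_0$, $f_\theta=g_\theta-g_{\theta_0}$
and $q_\theta=f_\theta-h^\top g_{\theta_0}^{(1)}$. Then
\begin{equation}\label{eq:split}
 M_n(\theta)-M_n(\theta_0)=\Delta_n(\theta)-2\ip{\eps}{f_\theta},
\end{equation}
where
\[
 \Delta_n(\theta)=\nn{\zeta-g_\theta}^2-\nn{\zeta-g_{\theta_0}}^2
 =\nn{f_\theta}^2-2\ip{\delta_0}{f_\theta}.
\]

\emph{The noise is at most linear in $|h|$.}
By Assumption~\ref{a:sim}, the map $\theta\mapsto q_\theta$ is Lipschitz for
$\nn{\cdot}$, uniformly in $n$. So the class $\{q_\theta:\theta\in\Theta\}$ has
$u$-entropy at most $d\log(1+C/u)\le dC/u$, and $\nn{q_\theta}\le C|h|$. We also
have $\nn{q_\theta}\le C|h|^2$ on all of $\Theta$. Inside $N$ this is Taylor's
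theorem, and outside $N$ it follows from the preceding bound, since $|h|$ is
bounded below there. Lemma~\ref{l:noise} with $\alpha=1$ now gives
\[
 |\ip{\eps}{q_\theta}|\le Z_n\bigl(\nn{q_\theta}+\nn{q_\theta}^{1/2}\bigr)
 \le CZ_n|h| .
\]
Each of the $d$ coordinates of $\ip{\eps}{g_{\theta_0}^{(1)}}$ is $O_p(n^{-1/2})$
by \eqref{eq:tail}. Thus there is a $U_n=O_p(n^{-1/2})$ with
\begin{equation}\label{eq:linear}
 |\ip{\eps}{f_\theta}|\le U_n|h|\qquad\text{for all }\theta\in\Theta .
\end{equation}

\emph{The deterministic part grows quadratically.}
By (C2), the Hessian is uniformly continuous on the compact set
$\mathcal X\times N$. Hence
$q_\theta=\frac12h^\top g_{\theta_0}^{(2)}h+o(|h|^2)$ as $h\to0$, uniformly in
$x$. Since $\delta_0$ and the derivatives are bounded,
\[
 \Delta_n(\theta)=h^\top A_nh-2h^\top b_n+o(|h|^2),
\]
uniformly in $n$. By Assumptions \ref{a:des}(b), \ref{a:des}(c) and~\ref{a:id},
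there is an $r_1>0$ such that, for all large $n$,
\begin{equation}\label{eq:growth}
 \Delta_n(\theta)\ge c|h|^2-Cn^{-1/2}|h|
\end{equation}
whenever $|h|\le r_1$. For $|h|>r_1$ and all large $n$, (C1) and
Assumption~\ref{a:des}(a) bound $\Delta_n(\theta)$ below by a positive constant.
As $|h|\le2R_0$, after decreasing $c$ we have \eqref{eq:growth} on all of
$\Theta$.

At $\theta=\htheta$ the left side of \eqref{eq:split} is at most zero. So
\eqref{eq:linear} and \eqref{eq:growth} give
$c|\htheta-\theta_0|\le Cn^{-1/2}+2U_n$ for all large $n$. This proves the first
assertion, and Assumption~\ref{a:sim}(a) gives the second. \qed

\subsection*{S3\quad Proof of Theorem~\ref{t:delta}}

Write $\lambda=\lambda_n$, $\xi=\hdelta-\delta_0$ and
$\ell=J(\hdelta)+J(\delta_0)$. If $\ell>0$, then
$\xi/\ell\in\tilde{\mathcal H}$, and Lemma~\ref{l:noise} with
$T=\tilde{\mathcal H}$ gives
\begin{equation}\label{eq:noise}
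 |\ip{\eps}{\xi}|\le
 Z_n\bigl(\nn{\xi}+\nn{\xi}^{1-\alpha/2}\ell^{\alpha/2}\bigr),
 \qquad Z_n=O_p(n^{-1/2}).
\end{equation}
The value $\ell=0$ is impossible in (i) and forces $\xi=0$ in (ii), so
\eqref{eq:noise} always holds.

Comparing the criterion in \eqref{eq:delta} at $\hdelta$ and at $\delta_0$ yields
\[
 \nn{\xi}^2+\lambda^2J^v(\hdelta)
 \le2\ip{\eps-f_{\htheta}}{\xi}+\lambda^2J^v(\delta_0).
\]
Define $R\ge0$ by $R^2=\nn{\xi}^2+\lambda^2J^v(\hdelta)+\lambda^2J^v(\delta_0)$.
Then
\[
 \nn{\xi}\le R,\qquad \lambda J^{v/2}(\delta_0)\le R,\qquad
 \ell\le2(R/\lambda)^{2/v}.
\]
Add $\lambda^2J^v(\delta_0)$ to both sides of the comparison, and use
\eqref{eq:noise}, the Cauchy--Schwarz inequality and these three bounds. With
$\kappa=1+\alpha/2-\alpha/v=D/(2v)>0$, we obtain for $R>0$
\[
 R^2\le2\bigl\{Z_n+\nn{f_{\htheta}}+\lambda J^{v/2}(\delta_0)\bigr\}R
 +4Z_n\lambda^{-\alpha/v}R^{2-\kappa}.
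\]
One of the two terms on the right is at least $R^2/2$. Therefore
\[
 \nn{\xi}\le R\le4\bigl\{Z_n+\nn{f_{\htheta}}+\lambda J^{v/2}(\delta_0)\bigr\}
 +\bigl(8Z_n\lambda^{-\alpha/v}\bigr)^{1/\kappa},
\]
which is trivially true also for $R=0$. By Theorem~\ref{t:theta},
$\nn{f_{\htheta}}=O_p(n^{-1/2})$. Hence
\begin{equation}\label{eq:rate}
 \nn{\hdelta-\delta_0}=O_p\bigl(n^{-1/2}+\lambda J^{v/2}(\delta_0)
 +\lambda^{-2\alpha/D}n^{-v/D}\bigr).
\end{equation}
For $J(\delta_0)=0$ this is (ii). For $\lambda\asymp n^{-1/(2+\alpha)}$ the last
term has order $n^{-1/(2+\alpha)}$, because $v(2+\alpha)-2\alpha=D$. This gives
(i). \qed

\subsection*{S4\quad Proof of Corollary~\ref{c:spline}}

Keep the notation $\xi$ and $\ell$. Assumption~\ref{a:dis}(c) entered Section~S3
only through \eqref{eq:noise}, so it suffices to prove that inequality with
$\alpha=1/m$. Like \citet{WSL17}, we use orthogonality.

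Let $B$ be the set of $w\in\mathcal H$ with $J(w)\le1$ and $w^{(j)}(0)=0$ for
$0\le j<m$. Taylor's formula gives $|w|\le1$ on $[0,1]$ for $w\in B$. The set
$\{w\in\mathcal H:|w|\le1,\ J(w)\le1\}$ has $u$-entropy at most $Cu^{-1/m}$ in
the supremum norm, for all $u>0$ (\citealp{BS67}; \citealp[Theorem~2.4]{vdG00}).

Identify functions with their values at the design points. Let $\Pi$ be the
orthogonal projection of $\mathbb R^n$ onto the polynomials of degree less than
$m$. Since $I-\Pi$ is a contraction, Lemma~\ref{l:noise} applies to
$T=(I-\Pi)B$ with $\alpha=1/m$. As $J(\xi)\le\ell$, the function $\xi$ is a
polynomial of degree less than $m$ plus $\ell w$ for some $w\in B$. Thus
$\xi=\Pi\xi+\ell t$ with $t\in T$ and $\ell\nn{t}\le\nn{\xi}$. Consequently
\[
 |\ip{\eps}{\xi}|\le\nn{\Pi\eps}\nn{\xi}+\ell\,|\ip{\eps}{t}|
 \le\bigl(\nn{\Pi\eps}+Z_n\bigr)
 \bigl(\nn{\xi}+\nn{\xi}^{1-\alpha/2}\ell^{\alpha/2}\bigr).
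\]
Since $\E\nn{\Pi\eps}^2\le m\sigma^2/n$, this is \eqref{eq:noise}. The corollary
is now \eqref{eq:rate} with $v=2$, $\alpha=1/m$ and $D=4$. \qed

\end{document}
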